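# The Level-2 RLT Solves the Robinson–Toeplitz Case of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Waddell asked whether the reformulation-linearization technique (RLT), at level 1 or higher, accounts for further known solvable cases of the quadratic assignment problem. We settle this question for the Robinson–Toeplitz case of Laurent and Seminaroti. Here there are no linear costs and, under suitable numberings, the flows form a Robinson similarity, the distances form a Robinson dissimilarity, and one of the two matrices is Toeplitz. We prove that the continuous relaxation of the level-2 form has an optimal binary solution for every such instance, while the level-1 bound can be too small by a factor of $n/3$. Only an aggregation of the level-2 form having $O(n^4)$ variables is needed.

The result extends beyond Robinson data. For linear arrangement distances, let the flows decrease by at least $\gamma>0$ with each step away from the diagonal in some unknown order. The level-2 relaxation recovers this order, up to reversal, after any symmetric perturbation whose absolute row sums are below $\gamma n/16$. This tolerance is best possible up to a constant factor. In contrast, the block-structured case on Waddell's list requires a level linear in $n$.

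## 1 Introduction

With $x_{ij}=1$ indicating that facility $i$ occupies site $j$, the quadratic assignment problem on $n$ facilities and $n$ sites is

$$
\text{QAP:}\quad \text{minimize}\ \sum_{i}\sum_{j}c_{ij}x_{ij}+\sum_{i<k}\sum_{j\ne \ell}C_{ijk\ell}x_{ij}x_{k\ell}\quad\text{over permutation matrices }\boldsymbol x .
$$

We assume $n\ge3$. In a symmetric Koopmans–Beckmann instance, $C_{ijk\ell}=f_{ik}d_{j\ell}$ for symmetric flows $f$ and distances $d$. Diagonal entries play no role, and $\boldsymbol c=\mathbf 0$ unless otherwise stated.

The RLT of Sherali and Adams [19] supplies a hierarchy of linear programming bounds for this problem, with the first two levels developed in [2] and [1]. A separate literature identifies data for which the problem is easy. Adams and Waddell [3] and Waddell [20] connected the two subjects by showing that the level-1 relaxation has an optimal binary solution for several easy families, including all linearizable instances. Section 3.6 of [20] lists other solvable cases and proposes explaining them by level 1 or by higher levels. Two entries on that list are the Robinson–Toeplitz case [13] and the block-structured case [6].

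A symmetric matrix $a$ is a *Robinson similarity* if

$$
a_{ik}\le\min\{a_{ij},a_{jk}\}\qquad\forall\ i<j<k,
$$

and a *Robinson dissimilarity* if $-a$ is a Robinson similarity. It is *Toeplitz* if $a_{ik}$ depends only on $|i-k|$. Robinson matrices are the basic model of seriation, which seeks to order objects so that similar ones are close. Toeplitz distances cover the linear arrangement, 2-SUM and bandwidth objectives.

Laurent and Seminaroti [13] prove that the identity permutation is optimal when $f$ is a Robinson similarity, $d$ is a Robinson dissimilarity, and one of them is Toeplitz. This extends a result of [10] for 2-SUM. Their proof is an induction that deletes one facility at a time and renumbers the sites, and it provides no linear programming certificate. If the Robinson numbering is not given, it is first found by a recognition algorithm such as [16]. The paper [7] combines this case with others. The works [10, 17] study relaxations for noisy seriation, and [8] gives exactness conditions for a semidefinite relaxation of Problem QAP. We know of no earlier proof that a fixed RLT level is exact on the class of [13].

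We make three contributions. The first and main one is that level 2 is exact on this entire class, whatever numbering is supplied. The certificate is explicit, and it also gives a short new proof of the theorem of [13]. The second is a larger polynomially solvable family, consisting of strictly Robinson flows with adversarial errors of bounded row sum, paired with strictly increasing Toeplitz distances. The third is a pair of lower bounds: level 1 does not suffice for the class of [13], and no sublinear level suffices for the class of [6].

Section 2 reviews the RLT forms and derives the aggregated program used in the proof. Section 3 proves the main result, Section 4 treats perturbed instances, and Section 5 gives the lower bounds. Section 6 concludes.

## 2 Level-2 RLT: Review and Structure

### 2.1 The RLT Forms

A *partial assignment* is a set $M$ of facility-site pairs in which no facility or site is repeated. The continuous relaxation of the level-$r$ form, denoted $\overline{\text{RLT}r}$, has a variable $y_M\ge0$ for each partial assignment with $|M|\le r+1$. This variable stands for $\prod_{(i,j)\in M}x_{ij}$. We set $y_\emptyset=1$, and $y_M=0$ if $M$ is not a partial assignment. For $|M|\le r$, the constraints are

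$$
\sum_j y_{M\cup\{(i,j)\}}=y_M\qquad\forall\ i, \tag{2.1}
$$

$$
\sum_i y_{M\cup\{(i,j)\}}=y_M\qquad\forall\ j. \tag{2.2}
$$

The objective is that of Problem QAP with each product replaced by its variable. We say that $\overline{\text{RLT}r}$ *solves* an instance if it has an optimal binary solution, so that its value is the optimal value of Problem QAP. This property is unaffected by renumbering the facilities, renumbering the sites, or exchanging the roles of facilities and sites.

Let $\boldsymbol y$ be feasible to $\overline{\text{RLT2}}$. By (2.1), it defines a probability distribution on the sites $(\pi_i,\pi_k,\pi_u)$ of any three facilities, and these distributions have consistent marginals. We write $\Pr$ and $\mathbb E$ for them, and apply these symbols only to expressions involving at most three facilities. Equations (2.2) allow a facility to be *summed out*: for every site $s$,

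$$
\sum_k\Pr[\pi_u=p,\ \pi_i=q,\ \pi_k=s]=\Pr[\pi_u=p,\ \pi_i=q], \tag{2.3}
$$

and likewise when fewer facilities are prescribed.

### 2.2 An Aggregated Form

For each $t\in\{1,\dots,n-1\}$, each facility $u$, and each pair $i\neq k$, define

$$
\begin{aligned}
w^t_{ik}&=\Pr\big[\,|\pi_i-\pi_k|=t\,\big],\\
b^t_{uik}&=\Pr\big[\,|\pi_i-\pi_k|=t,\ \pi_u\text{ lies strictly between }\pi_i\text{ and }\pi_k\,\big],\\
o^t_{uik}&=\Pr\big[\,|\pi_i-\pi_k|=t,\ \pi_k\text{ lies weakly between }\pi_i\text{ and }\pi_u\,\big].
\end{aligned}
$$

In the last event, $i$ is the outer member of the pair as seen from $u$. We abbreviate $v^t_{ik}=\sum_{s<t}w^s_{ik}$, the probability that $i$ and $k$ are at distance less than $t$.

Let $P$ be the polytope of nonnegative $(\boldsymbol w,\boldsymbol b,\boldsymbol o)$ that satisfy $w^t_{ik}=w^t_{ki}$, $b^t_{uik}=b^t_{uki}$, $b^t_{uuk}=o^t_{uuk}=0$, and

$$\sum_t w^t_{ik}=1\qquad\forall\ i\ne k, \tag{2.4}$$

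$$\sum_{i<k}w^t_{ik}=n-t\qquad\forall\ t, \tag{2.5}$$

$$o^t_{uik}+o^t_{uki}+b^t_{uik}=w^t_{ik}\qquad\forall\ t,\ u,\ i\ne k, \tag{2.6}$$

$$\sum_u b^t_{uik}\le(t-1)\,w^t_{ik}\qquad\forall\ t,\ i\ne k, \tag{2.7}$$

$$\sum_{k\ne i}o^t_{uik}\le1-v^t_{ui}\qquad\forall\ t,\ i\ne u, \tag{2.8}$$

$$\sum_{k\ne i}b^t_{uik}\le v^t_{ui}\qquad\forall\ t,\ i\ne u, \tag{2.9}$$

$$\sum_{i\ne u}v^t_{ui}-\sum_{i<k}b^t_{uik}\le t-1\qquad\forall\ t,\ u. \tag{2.10}$$

This system has $O(n^4)$ variables and constraints, the same order as level 1, and is symmetric in the facilities. Betweenness variables are familiar from linear layout problems [4, 5]. Orienting pairs relative to a root $u$ is an idea from Martin's spanning tree formulation [14].

**Lemma 2.1**

Every feasible solution to $\overline{\text{RLT2}}$ yields, by the above definitions, a point of $P$.

**Proof**

The symmetry and zero conditions and (2.4) are immediate. Equation (2.5) follows by summing out both facilities for each of the $n-t$ site pairs at distance $t$. Equation (2.6) partitions an event according to the location of $u$. For (2.7), fix $\pi_i,\pi_k$ and sum out $u$ at each of the $t-1$ sites between them.

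For (2.8) and (2.9), fix $\pi_u$ and $\pi_i$. Both events require $k$ to occupy the one location that is $t$ steps from $\pi_i$ in the direction of $\pi_u$. The event defining $o^t_{uik}$ also requires $|\pi_u-\pi_i|\ge t$, while the event defining $b^t_{uik}$ requires $|\pi_u-\pi_i|<t$. Summing out $k$ gives both inequalities.

For (2.10), condition on $\pi_u=p$. The $t-1$ integer pairs $\{s,s+t\}$ with $p-t<s<p$ partition the integers at distance $1,\dots,t-1$ from $p$. After summing out, the first sum in (2.10) counts those of these integers that lie in $\{1,\dots,n\}$. The second sum counts the pairs with both members in that range. The difference counts the pairs with at least one member in the range, and so is at most $t-1$. Averaging over $p$ gives (2.10). □

## 3 Robinson–Toeplitz Instances in Terms of RLT2

We first treat 0-1 flows and a single distance threshold, and then take nonnegative combinations.

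### 3.1 The Band Inequalities

Fix $\Delta\in\{1,\dots,n-2\}$ and a point of $P$. In this subsection all variables have superscript $t=\Delta+1$, which we omit. Thus $v_{ik}$ refers to distance at most $\Delta$, and $w_{ik}$ to distance exactly $\Delta+1$. For a set $S$ of facilities and $u\in S$, let

$$
w(S)=\sum_{\{i,k\}\subseteq S}w_{ik},\qquad
H_u(S)=\sum_{i\in S\setminus\{u\}}v_{ui}-\sum_{\{i,k\}\subseteq S}b_{uik}.
$$

At a binary solution, $H_u(S)$ counts how many of the $\Delta$ integer pairs $\{s,s+\Delta+1\}$ surrounding $\pi_u$ hold a member of $S$.

**Lemma 3.1**

If $u\in S\subseteq T$, then $H_u(S)\le\Delta$ and $H_u(S)\le|T|-1-w(T)$.

**Proof**

Adding a facility $i$ to $S$ changes $H_u(S)$ by $v_{ui}-\sum_{k\in S}b_{uik}$, which is nonnegative by (2.9). Hence $H_u$ is monotone, and the first bound follows from (2.10). For the second, (2.6) and (2.8) give

$$
H_u(T)+w(T)=\sum_{i\in T\setminus\{u\}}\Big(v_{ui}+\sum_{k\in T\setminus\{i\}}o_{uik}\Big)\le|T|-1,
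$$

and $H_u(S)\le H_u(T)$. □

Call a graph on $\{1,\dots,n\}$ a *Robinson graph* if its adjacency matrix is a Robinson similarity. In such a graph, the closed neighborhood of $u$ is an integer interval $N_u=[\lambda(u),\rho(u)]$, and $\lambda$ and $\rho$ are nondecreasing.

The next theorem is the main step. Its proof compares sites that are $\Delta+1$ apart with facilities whose numbers are $\Delta$ apart.

**Theorem 3.1**

For every Robinson graph with edge set $E$, every point of $P$ satisfies

$$
\sum_{\{i,k\}\in E}v_{ik}\ \le\ \big|\{\{i,k\}\in E:\ |i-k|\le\Delta\}\big|. \tag{3.1}
$$

**Proof**

Let $m$ denote the right side of (3.1). Partition the facilities into *runs*, where a run is a maximal progression $Q=\{p,p+\Delta,\dots,q\}$ whose consecutive members are adjacent in the graph. A run may be a single facility. Let $T_Q=[\lambda(p),\rho(q)]$, so that $N_u\subseteq T_Q$ for all $u\in Q$.

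By the definition of $H_u$,

$$
2\sum_{\{i,k\}\in E}v_{ik}=\sum_uH_u(N_u)+\sum_{i<k}\ \sum_{u\in N_i\cap N_k}b_{uik}. \tag{3.2}
$$

We bound the two sums separately and then evaluate the total.

1. In each run $Q$, apply the second bound of Lemma 3.1, with $T=T_Q$, to the first facility. Apply the first bound to the other facilities. This gives

$$
\sum_uH_u(N_u)\le\sum_Q\Big(\Delta(|Q|-1)+|T_Q|-1-w(T_Q)\Big). \tag{3.3}
$$

2. Fix $i<k$, and let $\mu=\min\{\Delta,|N_i\cap N_k|\}$. Since $b_{uik}\le w_{ik}$ by (2.6), and $\sum_ub_{uik}\le\Delta w_{ik}$ by (2.7), the inner sum in (3.2) is at most $\mu w_{ik}$. The set $N_i\cap N_k$ is an interval, so it contains $\mu$ consecutive facilities. These are distinct modulo $\Delta$ and therefore belong to $\mu$ different runs. For each such run $Q$, both $i$ and $k$ lie in $T_Q$. Summing over the pairs gives

$$
\sum_{i<k}\ \sum_{u\in N_i\cap N_k}b_{uik}\le\sum_Qw(T_Q). \tag{3.4}
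$$

3. Counting the $m$ edges from both ends gives

$$
2m=\sum_u\Big(\min\{\Delta,u-\lambda(u)\}+\min\{\Delta,\rho(u)-u\}\Big).
$$

In a run $Q=\{p,\dots,q\}$, the first minimum is $\Delta$ except at $p$, where maximality makes it $p-\lambda(p)$. The second is $\Delta$ except at $q$, where it is $\rho(q)-q$. As $q-p=\Delta(|Q|-1)$, we obtain

$$
2m=\sum_Q\Big(\Delta(|Q|-1)+|T_Q|-1\Big). \tag{3.5}
$$

When (3.3) and (3.4) are added, the terms $w(T_Q)$ cancel. By (3.5), the expression in (3.2) is at most $2m$. □

**Example 1**

Let $n=8$ and $\Delta=3$, and let the graph be the union of cliques on $\{1,\dots,5\}$ and $\{4,\dots,8\}$. Applying (3.1) to each clique separately gives only the bound $18-v_{45}$. For the whole graph, the runs are $\{1,4,7\}$, $\{2,5,8\}$, $\{3\}$ and $\{6\}$, with sets $T_Q$ of sizes $8,8,5,5$. The resulting bound is $(13+13+4+4)/2=17$, which the identity attains.

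### 3.2 General Costs

Consider instances with $C_{ijk\ell}=\phi_{ik}(|j-\ell|)$, where each pair of facilities has its own real function $\phi_{ik}=\phi_{ki}$ on $\{1,\dots,n-1\}$. The *increment matrices* of $\phi$ are

$$
a^\Delta_{ik}=\phi_{ik}(\Delta+1)-\phi_{ik}(\Delta),\qquad\Delta=1,\dots,n-2.
$$

**Theorem 3.2**

If every increment matrix of $\phi$ is a Robinson similarity, then every point of $P$ satisfies

$$
\sum_{i<k}\sum_t\phi_{ik}(t)\,w^t_{ik}\ \ge\ \sum_{i<k}\phi_{ik}(k-i). \tag{3.6}
$$

Consequently, the identity permutation is optimal both over $P$ and in $\overline{\text{RLT2}}$.

**Proof**

By (2.4), the left side of (3.6) equals

$$
\sum_{i<k}\phi_{ik}(n-1)-\sum_{\Delta=1}^{n-2}\sum_{i<k}a^\Delta_{ik}\,v^{\Delta+1}_{ik}.
$$

For each threshold $\theta$, the pairs with $a^\Delta_{ik}\ge\theta$ form a Robinson graph. Thus $a^\Delta$ is a constant matrix plus a nonnegative combination of adjacency matrices of Robinson graphs. By (2.5), the constant matrix contributes the same amount at every point of $P$. By Theorem 3.1, the sum of $v^{\Delta+1}_{ik}$ over the edges of each graph is largest at the identity. This proves (3.6). The left side of (3.6) is the objective of $\overline{\text{RLT2}}$, so Lemma 2.1 gives the last claim. □

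**Corollary 3.1**

Consider a symmetric Koopmans–Beckmann instance with $\boldsymbol c=\mathbf 0$. Suppose that the facilities and sites can be numbered so that $f$ is a Robinson similarity, $d$ is a Robinson dissimilarity, and at least one of them is Toeplitz. Then $\overline{\text{RLT2}}$ solves the instance.

**Proof**

Renumbering does not affect the conclusion, so we use the stated numberings. If $d_{j\ell}=\tau(|j-\ell|)$, then $\tau$ is nondecreasing. The increment matrices of $\phi_{ik}(t)=f_{ik}\tau(t)$ are nonnegative multiples of $f$, and Theorem 3.2 applies. If $f$ is Toeplitz, exchange facilities with sites and apply the same argument to flows $-d$ and distances $-f$. □

**Remark 3.1**

The objectives for which a given permutation is optimal in $\overline{\text{RLT2}}$ form a convex cone. To an instance of Corollary 3.1 we may therefore add any instance for which $\overline{\text{RLT1}}$ has the same optimal permutation, such as one from the families in [3, 20]. The sum is again solved, and its decomposition need not be known.

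**Remark 3.2**

Corollary 3.1 covers every symmetric $d$ for which the identity is optimal against all Robinson similarities. To see this, take unit flows on the pairs inside an interval of $m$ facilities. All intervals of size $m$ give the same optimal value $\sigma_m$. Inclusion-exclusion then gives $d_{j,j+m-1}=\sigma_m-2\sigma_{m-1}+\sigma_{m-2}$, so $d_{j\ell}=\tau(|j-\ell|)$ for some $\tau$. Next take unit flows on the pairs with $|i-k|\le\Delta$. Exchanging facilities 1 and 2 changes the cost by $\tau(\Delta+1)-\tau(\Delta)$, so $\tau$ is nondecreasing.

## 4 A Richer Family of Solvable Instances

A single incorrect entry can destroy the Robinson property, and then the approach of recognizing the order and invoking [13] no longer applies. We now show that the linear program tolerates many errors when the underlying data have a margin.

Call a symmetric matrix $a$ *$\gamma$-strict* if $(a_{ik}+\gamma|i-k|)$ is a Robinson similarity. Equivalently, each step away from the diagonal lowers an entry by at least $\gamma$. Write

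$$
\delta_{ik}=|\pi_i-\pi_k|-|i-k|,
$$

so that $\delta_{ii}=0$. The next lemma says that an error in one distance forces errors in many others.

**Lemma 4.1**

For every feasible solution to $\overline{\text{RLT2}}$ and all $i\ne k$,

$$
\frac n4\,\mathbb E|\delta_{ik}|\le\sum_u\big(\mathbb E|\delta_{iu}|+\mathbb E|\delta_{ku}|\big).
$$

**Proof**

Condition on $\pi_i=p$ and $\pi_k=q$. This fixes $D=|\delta_{ik}|\le n-2$. For any facility $u$ and any value of $\pi_u$, there are signs $\epsilon,\epsilon'\in\{-1,1\}$ with

$$
|\pi_u-p-\epsilon(u-i)|=|\delta_{iu}|,\qquad|\pi_u-q-\epsilon'(u-k)|=|\delta_{ku}|.
$$

Therefore

$$
|\delta_{iu}|+|\delta_{ku}|\ge|p-q+\epsilon(u-i)-\epsilon'(u-k)|.
$$

If $\epsilon=\epsilon'$, the right side is at least $D$. Otherwise it equals $|2u-z_\epsilon|$, where $z_\epsilon=i+k-\epsilon(p-q)$. Hence, regardless of $\pi_u$,

$$
|\delta_{iu}|+|\delta_{ku}|\ge\min\{D,\ |2u-z_1|,\ |2u-z_{-1}|\}.
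$$

For an integer $h\in\{1,\dots,D\}$, at most $2h$ facilities $u$ make this minimum smaller than $h$. The sum of the minima over $u$ is thus at least

$$
\sum_{h=1}^{D}\max\{n-2h,0\}\ \ge\ \frac{D}{n-2}\sum_{h=1}^{n-2}\max\{n-2h,0\}\ \ge\ \frac{nD}{4}.
$$

The first inequality holds because the terms are nonincreasing. The second holds because the full sum is $n(n-2)/4$ for even $n$ and $(n-1)^2/4$ for odd $n$. Averaging over $(p,q)$ proves the lemma. □

**Theorem 4.1**

Let $C_{ijk\ell}=\phi_{ik}(|j-\ell|)+\psi_{ik}(|j-\ell|)$, where every increment matrix of $\phi$ is $\gamma$-strict for some $\gamma>0$. Suppose that $|\psi_{ik}(t+1)-\psi_{ik}(t)|\le L_{ik}$ for all $t$, with $L$ symmetric.

1. Every optimal solution to $\overline{\text{RLT2}}$ satisfies
$$\sum_{i<k}\mathbb E\,\delta_{ik}^2\le\frac4{\gamma^2}\sum_{i<k}L_{ik}^2.$$

2. If $\eta\equiv\max_i\sum_{k\ne i}L_{ik}<\gamma n/16$, then $\overline{\text{RLT2}}$ solves the instance. The only optimal permutations are the identity and its reversal, and they can be read from any optimal solution to the relaxation.

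**Proof**

Consider any feasible solution. Applying Theorem 3.2 to the functions $\phi_{ik}(t)+\gamma|i-k|\,t$ gives

$$
\sum_{i<k}\Big(\mathbb E\,\phi_{ik}(|\pi_i-\pi_k|)-\phi_{ik}(k-i)\Big)\ge-\gamma\sum_{i<k}(k-i)\,\mathbb E\,\delta_{ik}.
$$

By (2.5), $\sum_{i<k}\mathbb E(k-i+\delta_{ik})^2=\sum_{i<k}(k-i)^2$, so the right side equals $\frac\gamma2\sum_{i<k}\mathbb E\,\delta_{ik}^2$. Let $G$ be the objective value of the solution minus that of the identity. Including the terms $\psi_{ik}$, we obtain

$$
G\ \ge\ \frac\gamma2\sum_{i<k}\mathbb E\,\delta_{ik}^2-\sum_{i<k}L_{ik}\,\mathbb E|\delta_{ik}|. \tag{4.1}
$$

An optimal solution has $G\le0$, and the first claim follows from the Cauchy–Schwarz inequality.

For the second claim, let $R_i=\sum_u\mathbb E|\delta_{iu}|$ and $R=\sum_{i<k}\mathbb E|\delta_{ik}|$, so that $\sum_iR_i=2R$. Lemma 4.1 gives

$$
\sum_{i<k}L_{ik}\,\mathbb E|\delta_{ik}|\le\frac4n\sum_{i<k}L_{ik}(R_i+R_k)\le\frac{8\eta}{n}R.
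$$

Each $\delta_{ik}$ is an integer, so $\delta_{ik}^2\ge|\delta_{ik}|$. Then (4.1) yields

$$
G\ge\Big(\frac\gamma2-\frac{8\eta}{n}\Big)R,
$$

where the coefficient of $R$ is positive. Thus the identity is optimal, and every optimal solution has $R=0$, which means $w^{|i-k|}_{ik}=1$ for all pairs. Exactly one pair has $w^{n-1}_{ik}=1$. Sorting the facilities by their distance from either member of that pair gives the identity or its reversal. □

**Corollary 4.1**

Consider a symmetric Koopmans–Beckmann instance with $\boldsymbol c=\mathbf 0$ and distances $\tau(|j-\ell|)$, where $0<\beta_1\le\tau(t+1)-\tau(t)\le\beta_2$ for all $t$. Suppose that the flows equal $f+e$, where $f$ is $\gamma$-strict under some numbering of the facilities, $\gamma>0$, and

$$
\max_i\sum_{k\ne i}|e_{ik}|<\frac{\beta_1}{\beta_2}\cdot\frac{\gamma n}{16}.
$$

Then $\overline{\text{RLT2}}$ solves the instance and recovers that numbering up to reversal. For rational data this takes polynomial time, without knowledge of $f$, $e$ or $\gamma$.

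**Proof**

Take $\phi_{ik}=f_{ik}\tau$ and $\psi_{ik}=e_{ik}\tau$. The increment matrices of $\phi$ are $\gamma\beta_1$-strict, and we may take $L_{ik}=\beta_2|e_{ik}|$. Theorem 4.1 applies, and neither the relaxation nor the sorting step depends on how the facilities are numbered. □

For linear arrangement, $\tau(t)=t$ and $\beta_1=\beta_2=1$. The corollary then permits, for example, errors of size $2\gamma$ in any symmetric pattern with fewer than $n/32$ entries per row. If the errors violate a Robinson inequality in the hidden numbering, then the perturbed flows are not Robinson under any numbering. Indeed, a Robinson numbering would be optimal by Theorem 3.2, and so would equal the hidden one or its reversal.

**Example 2**

Let $\tau(t)=t$ and $f_{ik}=\gamma(n-|i-k|)$. Let $f+e$ be the matrix obtained by exchanging the names of facilities 1 and 2. The absolute row sums of $e$ are at most $\gamma(n-2)$. The perturbed matrix is $\gamma$-strict in the exchanged order, so the original order is no longer optimal. The tolerance $\gamma n/16$ is therefore within a factor of 16 of the best possible.

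## 5 Lower Bounds on the RLT Level

### 5.1 Level 1 Does Not Suffice

The following construction uses disjoint clusters of facilities. Clustered instances are also used in [12] to obtain gaps for semidefinite relaxations of the traveling salesman problem.

**Theorem 5.1**

For each $n\ge6$ divisible by 3, there is an instance of Corollary 3.1 with 0-1 data and optimal value $n/3$ for which $\overline{\text{RLT1}}$ has value at most 1.

**Proof**

Divide the facilities into consecutive triples. Set $f_{ik}=1$ within a triple and $f_{ik}=0$ otherwise. Set $d_{j\ell}=0$ if $|j-\ell|=1$ and $d_{j\ell}=1$ otherwise. Every triple costs at least 1, with equality at the identity, so the optimal value is $n/3$.

Call two sites *neighbors* if they differ by 1 or are the sites 1 and $n$. Set $y_{\{(i,j)\}}=1/n$ and, for $i\ne k$ and $j\ne\ell$,

$$
y_{\{(i,j),(k,\ell)\}}=\begin{cases}
\dfrac1{2n}&\text{if }f_{ik}=1\text{ and }j,\ell\text{ are neighbors},\\[2mm]
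\dfrac1{n(n-3)}&\text{if }f_{ik}=0\text{ and }j,\ell\text{ are not neighbors},\\[2mm]
0&\text{otherwise}.
\end{cases}
$$

Each facility has two partners in its triple and each site has two neighbors. Hence summing over either $k$ or $\ell$ gives $1/n$, and the point is feasible. Each of the $n$ pairs with unit flow incurs cost only at the site pairs $(1,n)$ and $(n,1)$. The total cost is $n\cdot2\cdot\frac1{2n}=1$. □

### 5.2 Block-Structured Distances

Divide an even number $n$ of sites into consecutive blocks of size two. Let the distance be 0 within a block and 1 otherwise. For a set $S$ of facilities, let $f^S_{ik}=1$ if $i,k\in S$, and $f^S_{ik}=0$ otherwise.

When $S$ is numbered last, this is an instance of the monotone anti-Monge and multi-cut case solved in [6]. Both matrices are also Robinson, so only the Toeplitz assumption of Corollary 3.1 is missing. The next proof adapts Grigoriev's fractional knapsack solution [11]. A related parity obstruction for matchings is studied in [15].

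**Theorem 5.2**

Let $n=2p$ with $p\ge3$ odd, and let $|S|=p$. For the block distances and flows $f^S$, $\overline{\text{RLT}r}$ does not solve the instance for any $1\le r\le(n-2)/4$.

**Proof**

The cost of an assignment is $\binom p2$ minus the number of blocks filled by $S$. It is therefore at least $\binom p2-\frac{p-1}2$.

Let $M$ be a partial assignment with $|M|\le(p+1)/2$. Set $y_M=0$ if $M$ places a member and a nonmember of $S$ in the same block. Otherwise, suppose that $M$ places $a$ members in $\alpha$ blocks and $a'$ nonmembers in $\alpha'$ blocks. With $(z)_h=z(z-1)\cdots(z-h+1)$, set

$$
y_M=\frac{(p/2)_\alpha\,(p/2)_{\alpha'}}{(p)_{\alpha+\alpha'}\,(p)_a\,(p)_{a'}}>0.
$$

Equations (2.1) and (2.2) are trivial when $y_M=0$, or when the specified facility or site already occurs in $M$. In the remaining cases, adding a member of $S$ at a free site multiplies $y_M$ by

- $\dfrac1{p-a}$, if the block already holds a member of $S$;
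- $\dfrac{p/2-\alpha}{(p-\alpha-\alpha')(p-a)}$, if the block is empty;
- $0$, otherwise.

The factors for a nonmember are symmetric. There are $2\alpha-a$ sites of the first kind and $2(p-\alpha-\alpha')$ of the second. Hence the factors for a fixed facility sum to 1, which proves (2.1).

For a fixed site in a block holding a member of $S$, there are $p-a$ equal factors summing to 1, and similarly for a block holding a nonmember. For a site in an empty block, the factors sum to

$$
\frac{(p/2-\alpha)+(p/2-\alpha')}{p-\alpha-\alpha'}=1.
$$

This proves (2.2). Each of the $p$ blocks is filled by $S$ with probability $1/2$, so the objective value is $\binom p2-\frac p2$, which is below the binary optimum. □

**Remark 5.1**

Known results show that the difficulty is not specific to the RLT. Let $z_{ik}$ indicate that facilities $i$ and $k$ share a block. Consider a linear relaxation in $\boldsymbol z$ and auxiliary variables whose constraints do not depend on the flows and whose objective is $\sum_{i<k}f_{ik}(1-z_{ik})$. If it gives the optimal value for every $f^S$, then it implies

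$$
\sum_{\{i,k\}\subseteq S}z_{ik}\le\lfloor|S|/2\rfloor\qquad\forall\ S.
$$

These inequalities, with nonnegativity and the degree equations, describe the perfect matching polytope of the complete graph [9]. Every extended formulation of that polytope has $2^{\Omega(n)}$ inequalities [18], and so does the relaxation.

## 6 Conclusions

The question of [20] has opposite answers for the two cases studied here. For Robinson–Toeplitz instances, the least RLT level that always suffices is exactly two. For the block-structured instances of [6], the required level grows linearly with $n$, although an optimal permutation is known in closed form.

The linear programming explanation also enlarges the solvable family. Under the margin and error conditions of Corollary 4.1, the same relaxation finds an optimal permutation for flows that need have no Robinson numbering at all.

Two questions remain for this approach. When the Robinson inequalities have ties, Corollary 3.1 guarantees an optimal binary solution but does not describe the whole optimal face, and it would be useful to know whether a permutation can be extracted directly from any optimal point. Also, the polytope $P$ gives a valid bound for arbitrary flows with symmetric Toeplitz distances, at the order of size of level 1. Its computational strength on layout and seriation instances has yet to be tested.
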